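\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ad}{\operatorname{ad}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Training deep residual networks under H\"ormander's condition:\\ failure of Brownian initialisation and a universal correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep residual network with few parameters per layer can be viewed as a control system, and it can fit any target when its vector fields satisfy H\"ormander's bracket condition. Whether gradient flow finds such a fit is a separate question. For Brownian initialisation, the large-depth limit of independent Gaussian weights, Gassiat and Suciu proved convergence for elliptic and step-two nilpotent systems and left the general case open. In this paper, we show that convergence fails in general. For two suitable bracket-generating vector fields in the plane, gradient flow on the quadratic loss escapes to infinity at positive loss, with probability arbitrarily close to one and at every depth. No H\"older rough initialisation avoids such examples. With a linear readout, failure occurs already for a step-three nilpotent system. We then construct a deterministic correction to the initialisation which is arbitrarily small in the uniform norm, is supported on the last layers, and depends on neither the vector fields nor the data. After this correction, gradient flow on the quadratic loss converges exponentially to zero loss for every bounded smooth bracket-generating system, from every initial state and for every target.
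\end{abstract}

\section{Introduction}

Residual networks \cite{He} transform their input through a long sequence of small updates. At large depth they behave like controlled differential equations in which the weights are the control \cite{E,Chen}. This viewpoint explains how depth can replace width. Each layer moves the data in only a few directions, but compositions of layers also produce the Lie brackets of these directions. As a result, a fixed number of parameters per layer is enough to interpolate arbitrarily many data points \cite{CLT,AS}.

The theory of training has made little use of this mechanism. Convergence proofs for residual networks usually require each layer to have enough features to move all the data points independently \cite{Du,AZ,BPV22,MWSB,BPV24}. Narrow networks with two-layer blocks have a similar large-depth limit, because every layer draws new random features \cite{Chizat}. When all layers use the same finite family of vector fields, the missing directions are available only through brackets, and the loss can have non-optimal critical points at singular controls.

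Gassiat and Suciu \cite{GS} asked whether a random initialisation makes gradient flow converge in this setting. The natural candidate is Brownian motion, which corresponds to independent Gaussian weights of variance $1/L$ at depth $L$. They showed that, almost surely, the Malliavin covariance matrix is then invertible at every finite distance from the initialisation. The loss therefore has no non-optimal critical points, and the flow reaches zero loss unless it is unbounded. They excluded this last possibility for elliptic and for step-two nilpotent systems, and left it open in general. The related continuation method in motion planning faces the same difficulty, and its convergence is known under restrictive assumptions such as the strong bracket-generating condition \cite{Sussmann,Chitour}.

The aim of this paper is to answer the general question. We first show that escape to infinity does occur, with probability as close to one as we wish. In our examples the flow builds up an ever larger drift in one control. The drift pushes the trajectory towards a singular curve, and the directions supplied by the initial noise weaken too quickly to be used. The geometry is that of the rigid abnormal curves of sub-Riemannian geometry \cite{Montgomery,BH}. Our contribution is to show that the gradient flow is attracted to them from a rough starting point.

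We then show that one fixed modification of the initialisation works for all bracket-generating systems at once. It uses two known ideas. The first is to obtain a nonsingular loop by following a control and retracing it, as in Coron's return method \cite{Coron} and Sontag's generic loops \cite{Sontag}. The second is a \L{}ojasiewicz inequality whose constant decays at a non-integrable rate \cite[Proposition~2.2]{GS}. We place loops at all dyadic distances from the output layer, with slowly increasing complexity and slowly decreasing amplitude. However far the flow has travelled, the loops sufficiently close to the output are still nearly intact, and they provide the required inequality. Thus H\"ormander's condition is sufficient for training, but not from the standard initialisation.

The paper is organised as follows. Section~\ref{sec:main} states the problem and the three main theorems. Section~\ref{sec:variation} recalls the first variation process and the Malliavin matrix. Sections~\ref{sec:planar} and~\ref{sec:three} prove the negative results, and Section~\ref{sec:universal} proves the positive one. Section~\ref{sec:neuron} applies it to networks with a single neuron.

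\section{Problem statement and main results}\label{sec:main}

Let $V_1,\dots,V_d$ be vector fields on $\R^m$. Unless stated otherwise they are of class $C_b^\infty$, that is, bounded together with all their derivatives. Consider
\begin{equation}\label{eq:rde}
dX_t=\sum_{j=1}^d V_j(X_t)\,du^j_t,\qquad u_t=w_t+\int_0^t v_r\,dr,\qquad X_0=x_0,\qquad 0\le t\le1 .
\end{equation}
The vector $X_t$ collects the hidden states of all training examples at depth $t$. The path $w$ is the initialisation, and $v\in H=L^2([0,1];\R^d)$ is the change made by training. We write $\|\cdot\|$ for the norm of $H$.

For $\alpha\in(0,1/2)$ and $M\ge1$, let $\mathcal R(\alpha,M)$ be the set of weakly geometric $\alpha$-H\"older rough paths $\bw$ with $w_0=0$ and homogeneous H\"older norm at most $M$ \cite{FV}. For such $\bw$, we read \eqref{eq:rde} as a rough differential equation. Given a surjective readout matrix $A$ and a target $y_*$, the loss is
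\[
\Loss(v)=|AX_1-y_*|^2 .
\]

For $L\in\mathbb N$, let $\Pi_L$ be the orthogonal projection of $H$ onto the functions that are constant on each interval $[l/L,(l+1)/L)$, and let $\Pi_\infty$ be the identity. Training at depth $L$ is the gradient flow
\begin{equation}\label{eq:gf}
\frac{d}{ds}v(s)=-\Pi_L\nabla\Loss(v(s)),\qquad v(0)=0 .
\end{equation}
When $L$ is finite and $w$ is linear on each grid interval, \eqref{eq:rde} is a network with $L$ layers $\exp(\sum_j\theta^j_lV_j)$, where $\theta_l$ is the increment of $u$ on the $l$-th interval. In that case \eqref{eq:gf} is Euclidean gradient flow in $\theta$, up to a constant change of speed. These are the continuous and discrete models of \cite{GS}.

By \emph{Brownian initialisation} we mean the Stratonovich lift of Brownian motion if $L=\infty$, and its piecewise linear interpolation on the grid if $L<\infty$. In the second case the initial weights are independent with law $N(0,I_d/L)$. The H\"older norms of these rough paths are tight uniformly in $L$ \cite[Chapter~13]{FV}. Hence, for all $\alpha<1/2$ and $\eta>0$, there is $M$ such that
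\begin{equation}\label{eq:tight}
\mathbb P\bigl(\bw\in\mathcal R(\alpha,M)\bigr)\ge1-\eta\qquad\text{for every }L\in\mathbb N\cup\{\infty\}.
\end{equation}

Write $\ad_iU=[V_i,U]$. The fields are \emph{uniformly bracket-generating} on a set $\mathcal K$ if there are $k_*\in\mathbb N$ and $c>0$ such that
\begin{equation}\label{eq:horm}
\max_{0\le k\le k_*}\ \max_{i_1,\dots,i_k,j}\ \bigl|\xi\cdot\ad_{i_1}\cdots\ad_{i_k}V_j(x)\bigr|\ge c|\xi|,\qquad x\in\mathcal K,\ \xi\in\R^m .
\end{equation}
They are \emph{bracket-generating} if this holds at every single point, and then it holds on every compact set. The question left open in \cite{GS} is whether, for bracket-generating fields, $A=I$ and Brownian initialisation, the flow \eqref{eq:gf} converges almost surely to a zero of $\Loss$. Our first theorem answers it negatively.

\begin{theorem}[Failure of rough initialisation]\label{thm:planar}
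Let $\alpha\in(0,1/2)$ and $M\ge1$. There are bracket-generating $C_b^\infty$ vector fields $V_1,V_2$ on $\R^2$ and a point $x_0$ with the following property for the loss $\Loss=|X_1|^2$. For every $\bw\in\mathcal R(\alpha,M)$ and every $L\in\mathbb N\cup\{\infty\}$,
\[
\Loss(v(s))\ge1\quad\text{for all }s\ge0,\qquad \lim_{s\to\infty}\|v(s)\|=\infty .
\]
In particular, for every $\eta>0$ there is one such system for which Brownian initialisation fails with probability at least $1-\eta$ at each depth.
\end{theorem}

These fields need long brackets to span the plane. The next theorem shows that, with a linear readout, brackets of length three already allow failure. Put
\[
\psi(x)=-\int_0^x(1+r^2)^{-3/4}\,dr,
\]
so that $\psi>-3$, and consider on $\R^3$ the fields
\begin{equation}\label{eq:martinet}
V_1=\partial_x+\Bigl(\psi'(x)+\frac\varepsilon2y^2\Bigr)\partial_z,\qquad V_2=\partial_y .
\end{equation}
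Here $[V_2,V_1]=\varepsilon y\,\partial_z$, $[V_2,[V_2,V_1]]=\varepsilon\,\partial_z$ and $[V_1,[V_2,V_1]]=0$. The system is therefore nilpotent of step three and uniformly bracket-generating on $\R^3$. It is the Martinet system in different coordinates. Although $V_1$ is unbounded, \eqref{eq:rde} can be solved explicitly. Remark~\ref{rem:bounded} gives a bounded variant.

\begin{theorem}[Failure at step three]\label{thm:three}
Take the fields \eqref{eq:martinet}, the initial state $0$, depth $L=\infty$, and the loss $\Loss=(z_1+4)^2$, where $z_1$ is the last coordinate of $X_1$. For every $M\ge1$ there is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $\bw\in\mathcal R(4/9,M)$,
\[
\Loss(v(s))\ge\tfrac14\quad\text{for all }s\ge0,\qquad \lim_{s\to\infty}\|v(s)\|=\infty .
\]
In particular, the failure probability of Brownian initialisation tends to one as $\varepsilon\to0$.
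\end{theorem}

For the positive result, fix $d$ and any $\eta\in(0,1)$. In Section~\ref{sec:universal} we construct from these two numbers a continuous path $w^*:[0,1]\to\R^d$. It vanishes on $[0,1-\eta]$, satisfies $\sup|w^*|\le\eta$, and is piecewise linear on compact subsets of $[0,1)$. When $L$ is a power of two, $w^*_L$ is a truncation of $w^*$ that is linear on each grid interval. We put $w^*_\infty=w^*$. In that case $X_1$ means $\lim_{t\uparrow1}X_t$, which we show exists.

\begin{theorem}[Universal convergence after correction]\label{thm:universal}
Let $V_1,\dots,V_d$ be $C_b^\infty$ vector fields on $\R^m$ that are uniformly bracket-generating on $\{x:|Ax-y_*|\le E\}$ for each $E>0$. For $A=I$, this only requires that they be bracket-generating. Let $x_0\in\R^m$, $\alpha\in(0,1/2)$ and $M\ge1$.

There are constants $L_0,C,c>0$ such that the following holds for every $\bw\in\mathcal R(\alpha,M)$, whenever $L=\infty$ or $L\ge L_0$ is a power of two. If $w$ is replaced by $w+w^*_L$ in \eqref{eq:rde}, then the flow \eqref{eq:gf} converges in $H$ to a zero of $\Loss$, and
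\[
\|v(s)\|\le C,\qquad \Loss(v(s))\le e^{-cs}\Loss(0),\qquad s\ge0 .
\]
In particular, at infinite depth the Gaussian initialisation $B+w^*$, with $B$ a Brownian motion, almost surely gives convergence for all such systems, initial states and targets simultaneously.
\end{theorem}

By Theorem~\ref{thm:planar}, no H\"older rough path has this universal property when $d=2$. Accordingly, $w^*$ is not H\"older continuous at $t=1$. The constants in Theorem~\ref{thm:universal} are independent of the depth, but we do not claim that they are polynomial in the size of the data. We also do not determine the smallest step at which uncorrected Brownian initialisation can fail when $A=I$.

\section{Variation processes and the Malliavin matrix}\label{sec:variation}

The first variation process $Y_t=\partial X_t/\partial x_0$ is invertible and solves
\[
dY_t=\sum_jDV_j(X_t)Y_t\,du^j_t,\qquad Y_0=I .
\]
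The map $v\mapsto X_1$ is differentiable, its derivative is Lipschitz on bounded sets, and
\begin{equation}\label{eq:derivative}
\bigl(\nabla(\xi\cdot X_1)\bigr)^j_t=\xi\cdot Y_1Y_t^{-1}V_j(X_t),\qquad \xi\in\R^m ;
\end{equation}
see \cite[Section~11.1]{FV} and \cite[Sections~2--3]{GS}. For Brownian initialisation and $v=0$, this is the Malliavin derivative of $\xi\cdot X_1$ \cite{Nualart}. The Malliavin matrix $\gamma_L(v)$ is the symmetric matrix defined by
\[
\xi^\top\gamma_L(v)\,\xi=\|\Pi_L\nabla(\xi\cdot X_1)\|^2 .
\]
It is also the tangent kernel of the network. If $\sigma>0$ is the smallest singular value of $A$, the choice $\xi=A^\top(AX_1-y_*)$ gives
\begin{equation}\label{eq:PL}
\|\Pi_L\nabla\Loss(v)\|\ge2\sigma\sqrt{\lambda_{\min}(\gamma_L(v))\,\Loss(v)} .
\end{equation}
The flow \eqref{eq:gf} exists for all $s\ge0$, because the energy identity gives $\|v(s)\|^2\le s\Loss(0)$.

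We shall use the following standard estimates. Let $\Phi_J[\bw,v,V]$ be the flow map of \eqref{eq:rde} across an interval $J$. All $C^k$ norms are uniform over $\R^m$, and we put $\nu=\lfloor1/\alpha\rfloor+4$.

\begin{lemma}[Stability of the flow and of its first and second variations]\label{lem:stab}
Let $\bw\in\mathcal R(\alpha,M)$, and suppose that $\|v\|_{L^1(J)}$, $\|v'\|_{L^1(J)}$, $\|V\|_{C^\nu}$ and $\|V'\|_{C^\nu}$ are at most $\Lambda$. Then $\Phi=\Phi_J[\bw,v,V]$ is a diffeomorphism and
\begin{align*}
\|\Phi-\mathrm{id}\|_{C^2}+\|(D\Phi)^{-1}\|_\infty&\le C,\\
\|\Phi-\Phi_J[\bw,v',V']\|_{C^2}&\le C\bigl(\|v-v'\|_{L^1(J)}+\|V-V'\|_{C^\nu}\bigr),\\
\|\Phi-\Phi_J[0,v,V]\|_{C^2}&\le C|J|^\alpha,
\end{align*}
where $C$ depends only on $\alpha,M,\Lambda,m$ and $d$.
\end{lemma}

\begin{proof}
The first bound is the a priori estimate for rough flows \cite[Sections~10.7 and~11.2]{FV}. By this bound, $(\Phi,D\Phi,D^2\Phi)$ solves a rough differential equation whose fields can be cut off so as to be bounded in $C^{\nu-2}$. Since $\nu-2>1/\alpha$, its solution is Lipschitz in the vector fields \cite[Theorem~10.26]{FV}.

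Each perturbation in the statement is a change of vector fields for a common driver. Indeed, take the Young pairing \cite[Section~9.4]{FV} of the dilation of $\bw$ by $|J|^{-\alpha}$, the path $\int v$, and the path $\int(v'-v)$ normalised to have length one. This driver has bounded $1/\alpha$-variation on $J$, and the factors $|J|^\alpha$ and $\|v-v'\|_{L^1(J)}$ multiply the corresponding fields.
\end{proof}

\section{Proof of Theorem \ref{thm:planar}}\label{sec:planar}

Put $\mu=\nu+\lceil5/\alpha\rceil$. For $0<\delta\le1$, consider the fields
\[
U_1=-\sin y\,\partial_y+(\delta\sin^\mu y-\sin^2z)\,\partial_z,\qquad U_2=\partial_y,
\]
with initial state $(y_0,z_0)=(0,\pi/2)$. Bracketing $U_1$ with $U_2$ a total of $k\ge1$ times gives a field with $z$-component $\delta\,\partial_y^k\sin^\mu y$. At each point this is nonzero for some $k$, by analyticity, so the fields are bracket-generating.

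Let $e\in H$ be the constant function $(1,0)$. When $\delta=0$, we have $\cot z_t=u^1_t$, and the gradient of $\cot z_1$ equals $e$. The following lemma shows that the error caused by $\delta$ is integrable along the ray spanned by $e$. Throughout this section, constants depend only on $\alpha$ and $M$.

\begin{lemma}[The gradient near a ray]\label{lem:tube}
There are $C,\delta_0>0$ such that the following holds for $\delta\le\delta_0$, $R\ge0$ and $\|v-Re\|\le1$. We have $|y_t|\le C$ and $z_t\in(0,\pi)$ for all $t$. Moreover, $\zeta_t=\cot z_t$ satisfies
\[
|\zeta_1|\le C(1+R),\qquad \|\nabla\zeta_1-e\|\le C\delta(1+R)^{-2}.
\]
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $n=\lfloor R\rfloor+1$ equal cells. On each cell the $L^1$ norm of $v-Re$ is at most $n^{-1/2}$ and that of $v$ is at most $2$, so Lemma~\ref{lem:stab} applies.

\emph{The $y$-coordinate.} The equation for $y$ involves neither $z$ nor $\delta$. On any subinterval of a cell, its flow is within $Cn^{-\alpha}$ in $C^1$ of the flow of $\dot y=-R\sin y$. If $n\ge2$, then $R/n\ge1/2$. Across a full cell, the latter flow then fixes $0$ and has derivative in $(0,e^{-(\cos1)/2}]$ on $[-1,1]$.

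For $n$ larger than a constant, induction over the cells gives $|y_t|\le Cn^{-\alpha}$, and the derivative across each full cell has modulus at most one. For bounded $n$ we use the first bound of Lemma~\ref{lem:stab}. In both cases,
\begin{equation}\label{eq:ysmall}
\sup_t|y_t|\le C_1n^{-\alpha},\qquad \sup_{t\le t'}\Bigl|\frac{\partial y_{t'}}{\partial y_t}\Bigr|\le C .
\end{equation}

\emph{The $z$-coordinate.} Multiply $\delta\sin^\mu y$ by $\chi(n^\alpha y/C_1)$, where $\chi\in C_c^\infty(\R)$ equals one on $[-2,2]$. This changes neither the trajectory nor its first variation. The modified term has $C^\nu$ norm at most $C\delta n^{-\alpha(\mu-\nu)}\le C\delta n^{-5}$. Hence, on any subinterval $[t,t']$ of a cell, the modified flow is within $C\delta n^{-5}$ in $C^1$ of the flow with $\delta=0$.

Suppose that $z_t\in(0,\pi)$ and $|\zeta_t-u^1_t|\le1$. The flow with $\delta=0$ sends $z_t$ to the point $\bar z\in(0,\pi)$ whose cotangent is
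\[
\bar\zeta=\zeta_t+u^1_{t'}-u^1_t .
\]
Its derivatives are $\partial\bar z/\partial z_t=(1+\zeta_t^2)/(1+\bar\zeta^2)$ and $\partial\bar z/\partial y_t=0$. Since $|\bar\zeta|\le Cn$, the point $\bar z$ is at distance at least $c/n$ from $\{0,\pi\}$. For small $\delta$ we therefore have $z_{t'}\in(0,\pi)$, and the derivative of $\cot$ is $O(n^2)$ between $\bar z$ and $z_{t'}$. It follows that
\begin{equation}\label{eq:cell}
\begin{gathered}
\zeta_{t'}=\bar\zeta+O(\delta n^{-3}),\qquad
\frac{\partial\zeta_{t'}}{\partial y_t}=O(\delta n^{-3}),\\
\frac{\partial\zeta_{t'}}{\partial\zeta_t}=\frac{1+\zeta_{t'}^2}{1+\bar\zeta^2}+O(\delta n^{-3})=1+O(\delta n^{-3}).
\end{gathered}
\end{equation}
As $\zeta_0=u^1_0=0$, induction over the $n$ cells gives $z_t\in(0,\pi)$ and $|\zeta_t-u^1_t|\le C\delta n^{-2}\le1$ for all $t$.

\emph{The gradient.} Split $[t,1]$ at the cell boundaries and multiply the resulting triangular Jacobians, of which there are at most $n$. By \eqref{eq:ysmall} and \eqref{eq:cell},
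\[
\frac{\partial\zeta_1}{\partial\zeta_t}=1+O(\delta n^{-2}),\qquad \frac{\partial\zeta_1}{\partial y_t}=O(\delta n^{-2}).
\]
In the coordinates $(y,\zeta)$, the $\zeta$-component of $U_2$ is zero. Along the trajectory, that of $U_1$ is $1-\delta(1+\zeta_t^2)\sin^\mu y_t=1+O(\delta n^{-3})$. Formula \eqref{eq:derivative} now gives $(\nabla\zeta_1)_t=(1,0)+O(\delta n^{-2})$ uniformly in $t$. Finally, $n\ge(1+R)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planar}]
Let $C$ be the constant in Lemma~\ref{lem:tube}, and fix $\delta\le\delta_0$ with $C\delta\le1/2$. We first choose coordinates in which the quadratic loss depends only on $z$. Let $\chi_0\in C_c^\infty(\R^2)$ equal one near $[-C,C]\times[0,\pi]$, and put
\[
\Psi(y,z)=\Bigl(y,\ \rho+z+\chi_0(y,z)\bigl(\sqrt{(\rho+z)^2-y^2}-\rho-z\bigr)\Bigr).
\]
For large $\rho\ge1$, this map differs from a translation by a smooth compactly supported map of $C^1$ norm $O(1/\rho)$. It is therefore a diffeomorphism, and the fields $V_j=\Psi_*U_j$ are $C_b^\infty$ and bracket-generating. Let $x_0=\Psi(0,\pi/2)$. On the open set $\mathcal T=\bigcup_{R\ge0}\{v:\|v-Re\|<1\}$ we have
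\[
\Loss=(\rho+z_1)^2\ge1,\qquad -\nabla\Loss=\beta\,\nabla\zeta_1,\qquad \beta=\frac{2(\rho+z_1)}{1+\zeta_1^2}>0 .
\]

While $v(s)\in\mathcal T$, put $R(s)=\int_0^s\beta(v(s'))\,ds'$. Since $\Pi_Le=e$, Lemma~\ref{lem:tube} shows that, for as long as $\|v-Re\|<1$,
\[
\|v(s)-R(s)e\|\le C\delta\int_0^s\frac{R'(s')}{(1+R(s'))^2}\,ds'\le\frac12 .
\]
By continuity this holds for all $s\ge0$, so the flow never leaves $\mathcal T$. The bound on $\zeta_1$ gives $R'\ge c(1+R)^{-2}$. Hence $R(s)\to\infty$ and $\|v(s)\|\to\infty$. The statement on Brownian initialisation follows from \eqref{eq:tight}.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}\label{sec:three}

In the previous example, the field $U_1$ contracts the $y$-coordinate. The system \eqref{eq:martinet} has no such contraction, and it is the training itself that removes the noise from $y$. We first study the linear equation that describes this effect.

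\subsection{A useful lemma}

For continuous functions $f$ and $G$ on $[0,1]$ and $0<\lambda\le1$, define
\[
(Kf)_t=\int_0^1(t\wedge r)f_r\,dr,\qquad (K\,dG)_t=\int_0^t(G_1-G_r)\,dr,\qquad [G]_\lambda=\sup_{|t-r|\le\lambda}\frac{|G_t-G_r|}{\lambda}.
\]
The first two definitions agree when $dG=f\,dt$. By subdividing intervals, $[G]_\lambda\le2[G]_\ell$ whenever $\ell\le\lambda$.

\begin{lemma}[Uniform bounds for the semigroup]\label{lem:semigroup}
Let $\tau\ge0$ and $\lambda=(1+\tau)^{-1/2}$. For continuous $W$ and $G$ with $W_0=0$,
\begin{align*}
\|e^{-\tau K}W\|_\infty+\lambda\|\partial_t(e^{-\tau K}W-W)\|_\infty&\le C\lambda[W]_\lambda,\\
\|e^{-\tau K}K\,dG\|_\infty+\lambda\|\partial_te^{-\tau K}K\,dG\|_\infty&\le C\lambda^2[G]_\lambda,
\end{align*}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For $\tau\le1$, use the exponential series. The operator $K$ is bounded from $C^0$ to $C^1$, and we have $\|W\|_\infty\le2[W]_\lambda$ and $\|K\,dG\|_{C^1}\le C[G]_\lambda$.

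Let $\tau\ge1$. The eigenfunctions of $K$ are $\sin\omega t$ with $\omega=(k+\frac12)\pi$, $k\ge0$, and the eigenvalues are $\omega^{-2}$. Extend $W$ to $\R$ so that it is odd about $0$ and even about $1$. Extend $G-G_1$ so that it is even about $0$ and odd about $1$. Each extension $F$ is continuous, periodic and has only the frequencies $\pm\omega$. It satisfies
\begin{equation}\label{eq:ext}
|F_t-F_r|\le2(\lambda+|t-r|)[F]_\lambda,\qquad t,r\in\R .
\end{equation}
Put $\xi=\omega/\sqrt\tau$ and $h(\xi)=e^{-1/\xi^2}$. In the order in which they appear, the four operators in the statement are the Fourier multipliers
\[
h(\xi),\qquad \tau^{1/2}\,i\xi(h(\xi)-1),\qquad \tau^{-1/2}\,ih(\xi)/\xi,\qquad -h(\xi).
\]
The functions $h-1$, $\xi(h-1)$ and $h/\xi$ belong to the Sobolev space $H^2(\R)$. By the Plancherel identity and the Cauchy--Schwarz inequality, their inverse Fourier transforms are integrable against $1+|t|$. Moreover, $h$, $\xi(h-1)$ and $h/\xi$ vanish at $0$. Each of these three functions is therefore the Fourier transform of a finite measure with total mass zero and finite first absolute moment. By \eqref{eq:ext}, the convolution of $F$ with such a measure at scale $\tau^{-1/2}\in[\lambda,\sqrt2\lambda]$ is bounded by $C\lambda[F]_\lambda$. This proves all four bounds.
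\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}

Put $\alpha=4/9$. Constants $C,c$ depend only on $M$. Write $w=(B,W)$ and $v=(a,b)$, so that
\[
x=B+\int a,\qquad y=W+\int b,\qquad z_1=\psi(x_1)+\frac\varepsilon2\int_0^1y^2\,dx .
\]
By Lyons' extension theorem \cite[Section~9.1]{FV},
\begin{equation}\label{eq:iterated}
|W_{t'}-W_t|\le C|t'-t|^\alpha,\qquad\Bigl|\int_t^{t'}(W_r-W_t)^j\,dB_r\Bigr|\le C|t'-t|^{(j+1)\alpha},\quad j=0,1,2 .
\end{equation}
All integrals below reduce to these by integration by parts. In particular, $\int y^2\,dx$ is a continuous cubic polynomial on $H$.

We study the gradient flow of $z_1$, namely
\[
\partial_sa_t=-\psi'(x_1)-\frac\varepsilon2y_t^2,\qquad \partial_sb_t=-\varepsilon\int_t^1y\,dx .
\]
It suffices to show that this flow is global, tends to infinity in norm, and satisfies $z_1\ge-7/2$. Indeed, \eqref{eq:gf} then follows the same curve at relative speed $2(z_1+4)$, which is bounded and at least one. Write $a_t=R-q_t$, where $R$ and $q$ start at zero and
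\[
\partial_sR=(1+x_1^2)^{-3/4},\qquad\partial_sq_t=\frac\varepsilon2y_t^2 .
\]
The functions $q$ and $b$ depend continuously on $s$ in the uniform norm. We shall choose constants $D\ge1$ and $\Gamma\ge2D^2$ depending only on $M$, and then $\varepsilon_0$.

\emph{The initial phase.} While $R\le2\Gamma$ and $\|q\|_\infty,\|b\|_\infty\le1$, the derivative $\partial_sR$ is bounded below and $\|\partial_sq\|_\infty+\|\partial_sb\|_\infty=O(\varepsilon)$, with constants depending on $M$ and $\Gamma$. For small $\varepsilon$, the variable $R$ therefore reaches $2\Gamma$ while $\|q\|_\infty,\|b\|_\infty\le1$.

At that time we absorb $-\int q$ into $B$ and $\int b$ into $W$. These shifts are $1$-Lipschitz, so \eqref{eq:iterated} remains valid with a constant depending only on $M$. We may thus restart at $s=0$ with $R=2\Gamma$ and $q=b=0$.

\emph{A change of time.} Put $T=\varepsilon\int_0^sR\,ds'$ and $G_t=\int_0^ty\,dB-\int_0^tyq\,dr$. Then $y\,dx=Ry\,dt+dG$, and the equations become
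\begin{equation}\label{eq:Tflow}
\partial_Ty=-Ky-\frac1RK\,dG,\qquad \partial_Tq=\frac{y^2}{2R},\qquad \partial_TR=\frac{(1+x_1^2)^{-3/4}}{\varepsilon R}.
\end{equation}
With $\ell=\ell(T)=(1+T)^{-1/2}$, we claim that
\begin{equation}\label{eq:boot}
\|y\|_\infty+\ell\|b\|_\infty\le D\ell^\alpha,\qquad R\ge\Gamma(1+T)^{2/7}
\end{equation}
for as long as the flow exists. Both inequalities are strict at $T=0$ if $D$ is large. We assume them on $[0,T]$ and improve each by a factor of two at time $T$.

\emph{Growth of the drift.} By \eqref{eq:Tflow} and \eqref{eq:boot},
\begin{equation}\label{eq:q}
\|q\|_\infty\le\frac{D^2}{2\Gamma}\int_0^T(1+T')^{-\frac49-\frac27}\,dT'\le(1+T)^{17/63}\le\min\Bigl\{\frac R2,\ \ell^{\alpha-1}\Bigr\}.
\end{equation}
Here we used $\Gamma\ge2D^2$, $\ell^{\alpha-1}=(1+T)^{5/18}$ and $17/63<5/18<2/7$. The same bound holds at earlier times. Consequently $|x_1|\le CR$ and $\partial_T(R^{7/2})\ge c/\varepsilon$. For small $\varepsilon$, this gives $R^{7/2}\ge(2\Gamma)^{7/2}(1+T)$, which improves the second inequality in \eqref{eq:boot}.

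\emph{Decay of $y$.} Consider the solution at a time $T'\le T$, and put $\ell'=\ell(T')$. On an interval $J=[t,t']$ of length at most $\ell'$, write
\[
y_r=(W_r-W_t)+f_r,\qquad f_r=y_t+\int_t^rb .
\]
The supremum and the total variation of $f$ on $J$ are both at most $D\ell'^{\alpha}$. Expanding $y^j$, integrating by parts and using \eqref{eq:iterated}, we obtain
\begin{equation}\label{eq:local}
\Bigl|\int_Jy^j\,dB\Bigr|\le CD^j\ell'^{\,j\alpha}|J|^\alpha,\qquad j=1,2 .
\end{equation}
Since $\ell\le\ell'$, the estimates \eqref{eq:q} and \eqref{eq:local} imply
\[
[G(T')]_\lambda\le2[G(T')]_\ell\le CD\ell'^{\alpha}\ell^{\alpha-1}\qquad\text{for all }\lambda\in[\ell,1].
\]

Duhamel's formula for \eqref{eq:Tflow} reads
\[
y(T)=e^{-TK}W-\int_0^T\frac1{R(T')}\,e^{-(T-T')K}\bigl(K\,dG(T')\bigr)\,dT',
\]
and $b=\partial_t(y-W)$. Apply Lemma~\ref{lem:semigroup} to both terms, noting that $\lambda=(1+T-T')^{-1/2}\ge\ell$ in the integral. This gives
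\[
\|y\|_\infty+\ell\|b\|_\infty\le C_0\ell^\alpha+\frac{CD}\Gamma\,\ell^{\alpha-1}\int_0^T\frac{(1+T')^{-\frac29-\frac27}}{1+T-T'}\,dT' ,
\]
where $C_0\ge1$ depends only on $M$. Splitting the integral at $T/2$ bounds it by $C(1+T)^{-\frac29-\frac27}\log(2+T)$. Since $\ell^\alpha=(1+T)^{-2/9}$ and $5/18-2/7=-1/126$, we conclude that
\[
\|y\|_\infty+\ell\|b\|_\infty\le\Bigl(C_0+\frac{CD}\Gamma(1+T)^{-1/126}\log(2+T)\Bigr)\ell^\alpha\le\Bigl(C_0+\frac{C_2D}\Gamma\Bigr)\ell^\alpha .
\]
Choose $D=4C_0$ and $\Gamma=\max\{4C_2,2D^2\}$. The right-hand side is then at most $D\ell^\alpha/2$, and \eqref{eq:boot} follows by continuity.

\emph{Conclusion.} Since $\partial_sR\le1$, the bounds \eqref{eq:boot} and \eqref{eq:q} keep $v$ bounded on bounded intervals of $s$, so the flow is global. As $s\to\infty$ we have $T\to\infty$ and $R-q\ge R/2\to\infty$, and hence $\|v\|\to\infty$. Finally, summing \eqref{eq:local} with $j=2$ and $T'=T$ over at most $2/\ell$ intervals gives
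\[
\int_0^1y^2\,dx=\int_0^1y^2(R-q)\,dt+\int_0^1y^2\,dB\ge-CD^2\ell^{3\alpha-1}\ge-CD^2 .
\]
Thus $z_1\ge-3-CD^2\varepsilon\ge-7/2$ for small $\varepsilon$. As $z_1$ decreases along the flow, this also holds during the initial phase. The statement on Brownian initialisation follows from \eqref{eq:tight}.\qed

\begin{remark}[A bounded variant]\label{rem:bounded}
Throughout training, $|y_t|$ is bounded by a constant depending only on $M$. Replace $y^2/2$ in \eqref{eq:martinet} by a smooth periodic function that has nondegenerate critical points and agrees with $y^2/2$ on a neighbourhood of this range. The gradient flow is unchanged. The new fields are no longer nilpotent, but they are $C_b^\infty$ and satisfy \eqref{eq:horm} on $\R^3$ with $k_*=2$. Theorem~\ref{thm:universal} applies to them, so the correction repairs this example as well as that of Theorem~\ref{thm:planar}.
\end{remark}

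\section{Proof of Theorem \ref{thm:universal}}\label{sec:universal}

We begin by constructing $w^*$. Fix a power of two $Q\ge6d$. For $n\ge2$, put
\[
t_n=1-2^{-n},\qquad I_n=[t_n,t_{n+1}],\qquad k_n=\bigl\lceil\sqrt{\log n}\,\bigr\rceil,\qquad \varepsilon_n=Q^{-2k_n}.
\]
Then $k_n\to\infty$ and $\varepsilon_n\to0$, but $\varepsilon_n=n^{-o(1)}$. Divide the block $I_n$ into $Q^{k_n}$ equal \emph{slots}.

The words of length at most $k_n$ in the letters $1,\dots,d$ form a rooted tree with at most $(2d)^{k_n}$ vertices. Traverse this tree depth first, starting and ending at the empty word, and define $w^*$ on $I_n$ as follows.
\begin{itemize}
\item When the letter $i$ is appended, $w^*$ increases linearly by $\varepsilon_ne_i$ during one slot.
\item When the letter $i$ is removed, $w^*$ decreases linearly by $\varepsilon_ne_i$ during one slot.
\item At the first visit to each word, $w^*$ rests for one slot.
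\end{itemize}
This takes at most $3(2d)^{k_n}\le Q^{k_n}$ slots, and $w^*$ rests in the remaining ones. The resulting loop starts and ends at $0$ and has length at most $Q^{-k_n}$.

We use these loops for $n\ge n_0$, where $n_0\ge2$ satisfies $2^{-n_0}\le\eta$ and $Q^{-k_{n_0}}\le\eta$, and we set $w^*=0$ elsewhere. If $L$ is a power of two, $w^*_L$ retains the loops with $2^{n+1}Q^{k_n}\le L$ and vanishes on the other blocks. Every slot of a retained loop is a union of grid intervals.

For a word $\omega=(i_1,\dots,i_k)$, let $\Phi^\varepsilon_\omega=\exp(\varepsilon V_{i_k})\circ\cdots\circ\exp(\varepsilon V_{i_1})$. Completed excursions in the tree cancel exactly. Hence the flow driven by $w^*$ alone, from $t_n$ to any time at which the traversal rests at $\omega$, equals $\Phi^{\varepsilon_n}_\omega$. Across the whole block it is the identity.

In the rest of this section, $X$ is driven by $w+w^*_L+\int v$. Constants may depend on $V,A,x_0,y_*,\alpha,M$ and $\eta$, but not on $L$ or on $\bw\in\mathcal R(\alpha,M)$.

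\subsection{Useful lemmas}

Put $\delta_n=2^{-\alpha n}+2^{-n/2}\|v\|$, and note that $\sum_{n'\ge n}\delta_{n'}\le C\delta_n$. If $2^{-n/2}\|v\|\le1$, Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:block}
\bigl\|\Phi_J[\bw,\dot w^*_L+v,V]-\Phi_J[0,\dot w^*_L,V]\bigr\|_{C^2}\le C\delta_n\qquad\text{for every interval }J\subset I_n .
\end{equation}
In particular, the flow $\Phi_n$ across $I_n$ satisfies $\|\Phi_n-\mathrm{id}\|_{C^2}\le C\delta_n$. We first check that the training problem is well defined.

\begin{lemma}[The corrected endpoint map]\label{lem:wellposed}
The limits $X_1=\lim_{t\uparrow1}X_t$ and $Y_1=\lim_{t\uparrow1}Y_t$ exist. The map $v\mapsto X_1$ is differentiable, satisfies \eqref{eq:derivative}, and has a derivative that is Lipschitz on bounded sets. There is a constant $E_0$ such that $\sqrt{\Loss(0)}\le E_0$.
\end{lemma}

\begin{proof}
Let $v$ range over a bounded set, on which the constants in this proof may depend. On each interval $[0,t_n]$ the function $\dot w^*_L$ is bounded, so Section~\ref{sec:variation} applies. Across a sufficiently late block, $(X,Y)$ is mapped to $(\Phi_n(X),D\Phi_n(X)Y)$. Since $\sum\delta_n<\infty$, the sequences $X_{t_n}$, $Y_{t_n}$ and $Y_{t_n}^{-1}$ are bounded and converge uniformly in $v$. The oscillation of these processes within $I_n$ is $O(\delta_n+Q^{-k_n})$, which tends to zero. This proves that the limits exist, and the case $v=0$ gives the bound on $\Loss(0)$.

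For bounded $Y$, the block map is $(1+C\delta_n)$-Lipschitz in $(X,Y)$. By Lemma~\ref{lem:stab}, it changes by at most $C\|v-v'\|_{L^1(I_n)}$ when $v$ is replaced by $v'$. Summing over the blocks, and using Lemma~\ref{lem:stab} within a block, shows that $X_t$, $Y_t$ and $Y_t^{-1}$ are Lipschitz in $v$, uniformly in $t\in[0,1]$.

Finally, the derivative of $v\mapsto X_{t_n}$ has kernel $\mathbf 1_{\{t\le t_n\}}Y_{t_n}Y_t^{-1}V_j(X_t)$. This converges in $L^2$, uniformly in $v$, to the kernel in \eqref{eq:derivative}, which proves the remaining claims.
\end{proof}

The next lemma shows that the vertices of the tree detect all the brackets. We write $\Phi^*U=(D\Phi)^{-1}\,U\circ\Phi$ for the pull-back of a vector field.

\begin{lemma}[Covering by pulled-back fields]\label{lem:cover}
Assume \eqref{eq:horm} on $\mathcal K$. There is $c>0$ such that the following holds for all sufficiently small $\varepsilon$. For every $x\in\mathcal K$ and $\xi\in\R^m$, there are a word $\omega$ of length at most $k_*$ and an index $j$ with
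\[
\bigl|\xi\cdot\bigl((\Phi^\varepsilon_\omega)^*V_j\bigr)(x)\bigr|\ge c\,\varepsilon^{k_*}|\xi| .
\]
\end{lemma}

\begin{proof}
Put $P_i=\exp(\varepsilon V_i)^*$, so that $(\Phi^\varepsilon_\omega)^*=P_{i_1}\cdots P_{i_k}$. Taylor's formula gives
\[
\|\varepsilon^{-1}(P_i-I)U-\ad_iU\|_{C^l}\le C_l\,\varepsilon\|U\|_{C^{l+2}} .
\]
By iteration, for $k\le k_*$ and uniformly on $\R^m$,
\[
(P_{i_1}-I)\cdots(P_{i_k}-I)V_j=\varepsilon^k\ad_{i_1}\cdots\ad_{i_k}V_j+O(\varepsilon^{k+1}).
\]
Choose the indices that attain the maximum in \eqref{eq:horm}. For small $\varepsilon$, the scalar product of the right-hand side at $x$ with $\xi$ has modulus at least $c\varepsilon^k|\xi|$. The left-hand side is a signed sum of $2^k$ fields $(\Phi^\varepsilon_\omega)^*V_j$, indexed by the subwords of $(i_1,\dots,i_k)$. One of them therefore satisfies the claim.
\end{proof}

We can now bound the Malliavin matrix far from the initialisation. Put $r_n=n^{-1/2}2^{n/2}$.

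\begin{lemma}[Lower bound for the Malliavin matrix]\label{lem:malliavin}
There is $n_1\ge\max\{n_0,5\}$ with the following property. If $n\ge n_1$, the $n$-th loop is retained in $w^*_L$, $\|v\|\le r_n$ and $\sqrt{\Loss(v)}\le E_0$, then
\[
\sqrt{\lambda_{\min}(\gamma_L(v))}\ge\frac1{n\,r_n}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal K=\{x:|Ax-y_*|\le E_0+1\}$, and take $k_*$ from \eqref{eq:horm}. Since $\varepsilon_n=n^{-o(1)}$,
\begin{equation}\label{eq:small}
\delta_n\le2^{-\alpha n}+n^{-1/2}=o(\varepsilon_n^{k_*}).
\end{equation}
Applying \eqref{eq:block} to all blocks from the $n$-th onwards gives
\[
|X_1-X_{t_n}|+\|Y_1Y_{t_n}^{-1}-I\|\le C\delta_n .
\]
Let $\xi$ be a unit vector, and put $\xi'=(Y_1Y_{t_n}^{-1})^\top\xi$. For large $n$ we have $X_{t_n}\in\mathcal K$, $1/2\le|\xi'|\le2$ and $k_n\ge k_*$. Apply Lemma~\ref{lem:cover} to $X_{t_n}$, $\xi'$ and $\varepsilon_n$ to obtain $\omega$ and $j$. Let $S$ be the slot in which the traversal first rests at $\omega$.

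For $t\in S$, let $\Phi_{t_n,t}$ be the actual flow from $t_n$ to $t$. By \eqref{eq:derivative} and \eqref{eq:block},
\[
\bigl(\nabla(\xi\cdot X_1)\bigr)^j_t=\xi'\cdot(\Phi_{t_n,t}^*V_j)(X_{t_n})=\xi'\cdot\bigl((\Phi^{\varepsilon_n}_\omega)^*V_j\bigr)(X_{t_n})+O(\delta_n).
\]
By \eqref{eq:small}, this function has constant sign and modulus at least $c\varepsilon_n^{k_*}$ on $S$. The unit vector $|S|^{-1/2}\mathbf 1_Se_j$ of $H$ is fixed by $\Pi_L$. Testing against it gives
\[
\|\Pi_L\nabla(\xi\cdot X_1)\|\ge c\,\varepsilon_n^{k_*}|S|^{1/2}=c\,\varepsilon_n^{k_*+1/4}\,2^{-(n+1)/2}.
\]
For large $n$, the right-hand side is at least $n^{-1/2}2^{-n/2}=1/(nr_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}

We conclude with the length argument of \L{}ojasiewicz, in the form used in \cite[Proposition~2.2]{GS}. Since the harmonic series diverges, we can choose $n_2$ such that
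\[
\sum_{n=n_1+1}^{n_2}\frac\sigma{5n}>E_0 .
\]
Put $L_0=2^{n_2+1}Q^{k_{n_2}}$, so that the loops with $n_0\le n\le n_2$ are retained whenever $L\ge L_0$.

By Lemma~\ref{lem:wellposed}, the flow \eqref{eq:gf} exists for all $s\ge0$ and satisfies $\sqrt{\Loss}\le E_0$. It is stationary once $\Loss=0$, so we may assume that $\Loss>0$. For $n_1\le n\le n_2$, inequality \eqref{eq:PL} and Lemma~\ref{lem:malliavin} give
\begin{equation}\label{eq:length}
-\frac d{ds}\sqrt{\Loss}=\frac{\|\Pi_L\nabla\Loss\|^2}{2\sqrt{\Loss}}\ge\frac\sigma{n\,r_n}\Bigl\|\frac{dv}{ds}\Bigr\|\qquad\text{whenever }\|v(s)\|\le r_n .
\end{equation}
For $n\ge5$ we have $r_{n-1}\le\frac45r_n$. Between the first times at which $\|v\|$ equals $r_{n-1}$ and $r_n$, the quantity $\sqrt\Loss$ therefore decreases by at least $\sigma/(5n)$. By the choice of $n_2$, the norm $\|v(s)\|$ never reaches $r_{n_2}$.

Lemma~\ref{lem:malliavin} thus applies with $n=n_2$ at all times, and \eqref{eq:PL} yields
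\[
\frac{d\Loss}{ds}\le-\frac{4\sigma^2}{(n_2r_{n_2})^2}\,\Loss .
\]
This proves the exponential decay. By \eqref{eq:length} with $n=n_2$, the trajectory has finite length, so it converges in $H$ to a zero of $\Loss$.

Finally, the Brownian rough path almost surely belongs to $\mathcal R(4/9,M)$ for some $M$. This event does not depend on the system, which proves the last statement.\qed

\section{Networks with a single neuron}\label{sec:neuron}

We close with an architecture whose size per layer does not depend on the number of examples. For an input $x\in\R^p$, let the scalar hidden state solve
\begin{equation}\label{eq:neuron}
dz_t=du^0_t+\sum_{k=1}^px^k\,du^k_t+\tanh(z_t)\,du^{p+1}_t,\qquad z_0=0,
\end{equation}
and let $z_1(x)$ be the prediction. Each layer has one neuron and $p+2$ trainable parameters, and there are no random features. With more than $p+2$ examples, a single layer cannot move their states independently.

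\begin{corollary}[Interpolation at width one]
Let $x_1,\dots,x_m\in\R^p$ be distinct, and let $y_1,\dots,y_m$ be arbitrary real labels. Train \eqref{eq:neuron} on the loss $\sum_i(z_1(x_i)-y_i)^2$ by the flow \eqref{eq:gf}, from Brownian initialisation corrected by $w^*_L$. For $L=\infty$, the flow almost surely converges to an interpolating network, and the loss decays exponentially. The same holds with probability tending to one as $L\to\infty$ along powers of two.
\end{corollary}

\begin{proof}
The vector $Z=(z(x_i))_{i\le m}$ solves \eqref{eq:rde} with the $C_b^\infty$ fields
\[
V_0=(1)_{i\le m},\qquad V_k=(x_i^k)_{i\le m}\quad(1\le k\le p),\qquad V_{p+1}=(\tanh Z_i)_{i\le m}.
\]
Bracket $V_{p+1}$ with $N$ of the constant fields and take linear combinations. This produces the field $\bigl(P(x_i)\tanh^{(N)}(Z_i)\bigr)_{i\le m}$ for every polynomial $P$ of degree at most $N$.

Fix $Z$ and $i$. Since $\tanh$ is analytic and not a polynomial, $\tanh^{(N)}(Z_i)\ne0$ for some $N\ge m-1$. Choose $P$ of degree at most $m-1$ that equals one at $x_i$ and vanishes at the other inputs. The resulting field is a nonzero multiple of the $i$-th basis vector at $Z$. The system is therefore bracket-generating, and the claim follows from Theorem~\ref{thm:universal} and \eqref{eq:tight}.
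\end{proof}

\end{document}
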